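# Operator Denoisers and the Consistency of Block Coordinate Plug-and-Play Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate plug-and-play (BC-PnP) solves blind inverse problems with two denoisers, one for the image and one for the measurement operator. In experiments it nearly matches an oracle that knows the operator. We ask whether some operator denoiser closes the remaining gap as the amount of image data grows at a fixed noise level. We show that the answer depends on the *circulation* of a vector field determined by the image prior. If the circulation is nonzero, no proximal operator denoiser, and hence no minimum mean-squared error (MMSE) denoiser, is even locally consistent. For images measured through a common matrix, we prove under a nondegeneracy condition that the circulation vanishes identically only for *Gaussian* priors, apart from finitely many noise levels. For blind deblurring of one large image, we compute its leading term. We also construct an operator denoiser, generally *non-conservative*, that attains the oracle under a stability condition. For binary images at any noise level, there is a set of blurs on which this denoiser succeeds and every proximal denoiser fails.

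## 1 Introduction

A blind inverse problem asks for an image and a measurement operator at the same time. The operator usually has few parameters, and every pixel carries information about them. One can therefore hope that, given enough pixels, not knowing the operator costs nothing.

Plug-and-play (PnP) methods use denoisers as priors [1]. Gan et al. [2] extended them to blind problems by training a second denoiser on the operator parameters. They proved that the resulting BC-PnP method approaches stationarity for an implicit objective when both denoisers approximate MMSE estimators. They also observed that the second denoiser brings the reconstruction close to that of PnP with the true operator.

Stationarity does not say whether the estimated operator is correct. We ask: *given the image denoiser, is there an operator denoiser for which BC-PnP recovers the true operator as the number of pixels grows?* The operator denoiser may come from any prior, have any strength, and depend on the number of pixels. Fitting the image biases the operator gradient, and the operator denoiser must cancel this bias. A proximal denoiser can cancel only a gradient field. Our main finding is that the bias produced by a non-Gaussian image prior is not a gradient field, in the settings made precise in Section 5.

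The proofs are in the supplementary material.

## 2 Background

**Joint estimation.** Levin et al. [3] and Benichoux et al. [4] showed that joint maximum a posteriori (MAP) estimation with sparse priors favors the no-blur solution. Levin et al. advocated marginalizing the image, which for a Gaussian prior adds a log-determinant penalty on the kernel. Nguyen, Pauwels and Weiss [5] studied learned image priors with a flat kernel prior. They proved global failure when the prior prefers blurry images, together with local stability with an error proportional to the noise. Wipf and Zhang [6] showed that variational Bayes corresponds to a penalty coupling the image and the kernel. They also remarked that a suitable kernel prior may let MAP avoid the no-blur solution. Recent alternatives include linear estimators [7] and collapsed kernel updates [8]. These works do not determine what the best possible operator prior can achieve.

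**PnP.** Every MMSE denoiser for Gaussian noise is a proximal operator [9, 10]. This property underlies the analysis in [2]. Other convergent methods build a proximal or gradient structure into the denoiser [11, 12]. In all these cases the denoiser is *conservative*, meaning that it is a gradient field.

**Incidental parameters.** Bias caused by fitting many nuisance parameters goes back to Neyman and Scott [13]. Our denoiser in Theorem 2 implements the classical remedy of recentering the profile score [14, 15]. Kosmidis and Firth [16] characterized when a different score adjustment comes from a penalty in generalized linear models. The proof of Theorem 1 adapts Rochet's cycle argument from mechanism design [17].

**Our contributions.** ***(1)*** We give an obstruction to consistency that applies simultaneously to all proximal operator denoisers, block selection rules and stopping times. ***(2)*** We construct an operator denoiser with which BC-PnP converges linearly to the oracle, up to a vanishing statistical error. ***(3)*** We prove that absence of the obstruction characterizes Gaussian image priors. This is our main result. ***(4)*** We compute the obstruction for single-image deblurring and obtain a strict separation between proximal and non-conservative denoisers.

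## 3 BC-PnP with a General Operator Denoiser

We observe
$$y=A(\theta^*)v+e,\qquad e\sim\mathcal N(0,s^2I),\qquad A(\theta)=A_0+\sum_{\alpha=1}^p\theta_\alpha E_\alpha .$$
The image $v=(v_1,\dots,v_N)$ is independent of $e$. Its parts $v_j\in\mathbb R^n$ are i.i.d. with law $\pi$ and mean $\mu$. Let $\pi_\sigma$ be the density of $\pi*\mathcal N(0,\sigma^2I)$. The image denoiser is the MMSE denoiser $D(z)=z+\sigma^2\nabla\log\pi_\sigma(z)$, applied to each part. We let $N\to\infty$ with $s>0$ fixed, in two models.

- **Model I (shared operator).** Each part is measured by the same $m\times n$ matrix, so $y_j=A(\theta^*)v_j+e_j$. We use the same symbol for this matrix and its block-diagonal extension.
- **Model II (deblurring one image).** The parts are the pixels of a periodic square grid, so $n=1$. We take $A_0=I$ and $(E_\alpha x)_j=\frac12(x_{j+t_\alpha}+x_{j-t_\alpha})-x_j$, where the $2p$ offsets $\pm t_\alpha$ are fixed and distinct. This parameterizes all symmetric kernels with unit sum on a given support.

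Write $\langle x,x'\rangle_N=x\cdot x'/N$, with norm $\|\cdot\|_N$, and let $g(x,\theta)=\frac12\|y-A(\theta)x\|_N^2$. Given an operator denoiser $K:\mathbb R^p\to\mathbb R^p$, each step of BC-PnP performs one of the updates
$$x\leftarrow T_\theta(x):=D\big(x+\gamma A(\theta)^{\mathsf T}(y-A(\theta)x)\big),\qquad \theta\leftarrow K\big(\theta-\eta\nabla_\theta g(x,\theta)\big).$$
Rescaling $\theta$ by $\sqrt{\gamma N/\eta}$ gives the form with one step size used in [2]. We fix $\gamma$ and $\sigma$, while $K$ and $\eta$ may depend on $N$.

The image denoiser is the proximal operator of $\gamma h$, where
$$\gamma h(x)=\sup_z\Big\{-\sigma^2\log\pi_\sigma(z)-\tfrac12\|x-z\|^2\Big\}\tag{1}$$
(see Section F). We call $K$ *proximal* if there is a proper function $R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ such that $K(z)$ minimizes $\frac12\|\cdot-z\|^2+\eta R$ for every $z$. This includes all MMSE denoisers. The associated objective is
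$$f(x,\theta)=g(x,\theta)+\frac1N\sum_jh(x_j)+R(\theta).$$
A run is *admissible* if $\gamma\|A(\theta)\|^2\le1$ at each image update and $\eta\|\nabla_\theta^2g\|\le1$ at each operator update. This is the non-strict form of the step condition in [2], required only along the run.

## 4 Consistency Analysis of BC-PnP

The following assumption is in force throughout.

**Assumption 1.** *The prior $\pi$ is not supported on an affine hyperplane, and $\mathbb E\exp(c\|v_1\|^2)<\infty$ for some $c>0$. In Model II, $\pi$ has bounded support.*

Define
$$F(\theta,y)=\min_x\Big\{g(x,\theta)+\frac1N\sum_jh(x_j)\Big\},\qquad \Phi_N(\theta,\theta')=\mathbb E\,F\big(\theta,A(\theta')v+e\big).\tag{2}$$
A minimizer $\hat x(\theta,y)$ in (2) is a PnP reconstruction with operator $A(\theta)$. The *oracle* is $\hat x(\theta^*,y)$.

A closed ball $V\subset\mathbb R^p$ is *regular* if $D$ is $\Lambda$-Lipschitz and
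$$\Lambda\|I-\gamma A(\theta)^{\mathsf T}A(\theta)\|\le q<1\qquad\text{for all }\theta\in V\text{ and all }N.$$
Then $T_\theta$ is a contraction, although $D$ may be expansive.

Let $\nabla_1$ and $\nabla_2$ denote gradients in the two arguments of $\Phi_N$. Our central object is the field
$$W_N(\theta)=\nabla_2\Phi_N(\theta,\theta).$$
On a regular ball we also define the *bias*
$$b_N(\theta)=-\nabla_1\Phi_N(\theta,\theta)=W_N(\theta)-\nabla_\theta[\Phi_N(\theta,\theta)].\tag{3}$$
It is the mean of $-\nabla_\theta g$ at the oracle when the true parameter is $\theta$. By (3), $b_N$ and $W_N$ have the same integrals around closed curves.

**Definition.** An open ball $U\subset\mathbb R^p$ is *obstructed* if it contains an oriented closed polygon $\Gamma$ with $\liminf_N\oint_\Gamma W_N\cdot d\theta>0$.

In Model I, $\Phi_N$, $W_N$ and $b_N$ do not depend on $N$, and we drop the subscript. There $U$ is obstructed exactly when $W$ is not conservative on $U$.

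**Theorem 1.** *Let $U$ be obstructed. In Model II, suppose also that $U$ lies in a regular ball. There are $\delta>0$ and a sequence $\delta_N\to0$ with the following property. For every $N$, every $\eta>0$ and every proximal $K$, there exist $\theta^*,\theta^0\in U$ such that, with probability at least $1-\delta_N$:*

*(a) every admissible run started at $(\hat x(\theta^0,y),\theta^0)$ has $\|\theta^k-\theta^*\|>\delta$ for all $k\ge0$;*

*(b) no global minimizer of $f$ has $\|\theta-\theta^*\|\le\delta$.*

The ball $U$ can be small and need not contain the no-blur solution. The failure is therefore local, and is distinct from the one in [3–5].

For the converse, let $B_N(\theta,\theta')$ be the matrix with entries $-\partial_{\theta_\alpha}\partial_{\theta'_\beta}\Phi_N$. A regular ball $V$ is *stable* if, for some $c>0$, the symmetric part of $B_N$ is at least $cI$ on $V\times V$ for all large $N$. Put $\epsilon_N=N^{-1/2}$ in Model I and $\epsilon_N=N^{-1/2}\log^{3/2}N$ in Model II.

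**Theorem 2.** *Let $V$ be stable, and let $U$ be the concentric open ball with a quarter of its radius. Extend $b_N$ to $\mathbb R^p$ by composing it with the projection onto $V$. Fix a sufficiently small $\eta>0$ and set*
$$K_N=(\mathrm{id}+\eta b_N)^{-1}.\tag{4}$$
*Start at $(\hat x(\theta^0,y),\theta^0)$ and alternate the two updates. After $k$ pairs of updates,*
$$\|\theta^k-\theta^*\|+\|x^k-\hat x(\theta^*,y)\|_N\le C(1-c\eta/4)^k+O_P(\epsilon_N),$$
*uniformly over $k$ and $\theta^*,\theta^0\in U$, with $C$ independent of $N$. If $W_N$ is conservative on a fixed neighborhood of $V$, the same bound holds for the exact MMSE denoiser of a suitable $N$-dependent operator prior.*

The map (4) recovers $\theta$ from $\theta+\eta b_N(\theta)$, so it removes the perturbation that the algorithm itself introduces. Such pairs can be simulated from clean images. Its Jacobian is symmetric exactly where that of $b_N$ is.

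## 5 Two Blind Inverse Problems

### 5.1 Calibration of a Shared Operator

In Model I, write $W(A)$ for the field obtained when all entries of $A$ are unknown. The field of an affine family has components $\langle W(A(\theta)),E_\alpha\rangle$.

**Assumption 2.** *The density $\pi_\sigma$ has a unique global maximizer, and its Hessian there is nonsingular.*

This allows multimodal priors and expansive denoisers.

**Theorem 3.** *Consider Model I with $m,n\ge2$ under Assumption 2.*

*(a) If $\pi=\mathcal N(\mu,\Sigma_v)$, then $W$ is conservative. A point $\theta$ is the center of a stable ball if $\gamma\|A(\theta)\|^2\le1$ and the map $\theta\mapsto(A\mu,A\Sigma_vA^{\mathsf T})$ has injective differential there.*

*(b) If $\pi$ is not Gaussian, there is a finite set $\mathcal E$ of noise levels, depending only on $(\pi,\sigma,\gamma)$, with the following property. For $s\notin\mathcal E$ and every open ball $\mathcal U\subset\mathbb R^{m\times n}$, the ball $t\,\mathcal U$ is obstructed for all small $t>0$. The set $\mathcal E$ has at most one element if $\mu\ne0$, and is empty if $\pi$ is symmetric about its mean.*

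*(c) In the setting of (b), suppose also that $D$ is nonexpansive and $m\ge n$. Let $\mathcal A=\{A:0\prec\gamma A^{\mathsf T}A\prec I\}$ and $p\ge2$. For almost every family $(A_0,E_1,\dots,E_p)$, the Jacobian of $W$ is nonsymmetric at almost every $\theta$ with $A(\theta)\in\mathcal A$. In particular, every open ball of parameters with $A(\theta)\in\mathcal A$ is obstructed.*

Part (a) is the log-determinant correction of [3], adapted to arbitrary $\sigma$ and $\gamma$. With Theorem 2, it shows that two MMSE denoisers can attain the oracle when the image prior is Gaussian. Parts (b) and (c) show that this correction has no analogue for other priors. Part (c) covers every strongly log-concave non-Gaussian prior, since the Brascamp–Lieb inequality makes its denoiser a contraction.

The failure is not caused by a lack of information. A generic two-parameter family is locally identified, at almost every point, by the covariance of $y_j$. For a fixed denoiser, the failure also does not depend on initialization or step conditions.

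**Corollary 1.** *Take a family satisfying the conclusion of Theorem 3(c). Fix $\eta>0$ and a conservative $C^1$ denoiser $K$. For almost every $\theta^*$ with $A(\theta^*)\in\mathcal A$, there is $\delta>0$ such that, with probability tending to one, BC-PnP has no fixed point with $\|\theta-\theta^*\|\le\delta$.*

### 5.2 Blind Image Deblurring

In Model II we take $\gamma=1$ and $\sigma=s$, so that PnP returns the exact posterior mean when there is no blur. Bounded support makes $D$ Lipschitz, so all balls close enough to $\theta=0$ are regular. With $w=v_1+e_1$, define
$$M=\mathbb E(v_1-D(w))^2,\qquad \kappa=M\,\mathbb E[(w-\mu)D''(w)].$$

**Theorem 4.** *Let $p\ge2$ and $\mathbf 1=(1,\dots,1)$. There is a polynomial $P$ such that, uniformly in large $N$,*
$$W_N(\theta)=\nabla P(\theta)-\frac\kappa2\|\theta\|^2\,\mathbf 1+O(\|\theta\|^3).\tag{5}$$
*If $\kappa\ne0$, then for every open ball $U$, the ball $tU$ is obstructed for all small $t>0$. If the pixels are uniform on $\{-1,1\}$, then for every $s>0$ we have $\kappa<0$, and every closed ball in a sufficiently small neighborhood of $0$ is stable.*

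For binary pixels, take a closed ball $V$ in the open positive orthant and let $U$ be as in Theorem 2. For small $t$, the kernels in $tV$ are nonnegative and satisfy $\|A\|=1$. Theorems 1 and 2 then both apply to $tU$. On this set of blurs, every proximal kernel denoiser has a worst-case error bounded away from zero, while (4) attains the oracle at rate $N^{-1/2}\log^{3/2}N$.

## 6 Conclusion

Whether a prior on the operator can calibrate BC-PnP depends on the image prior. Gaussian image priors produce a conservative bias, which an operator prior can cancel. The non-Gaussian priors covered by Theorems 3 and 4 produce circulation, which no operator prior can cancel. The proximal structure used to prove convergence can thus prevent consistency, and a non-conservative denoiser can provide both.

## Limitations

We assume independent image parts and an exact MMSE image denoiser. The error floor is not quantified and may be small, in line with the good empirical results in [2]. We do not know whether exceptional noise levels actually occur in Theorem 3. For expansive denoisers, we locate the obstruction only at weak operators (Theorem 3) and mild blurs (Theorem 4). Theorem 2 is local and requires the noise level, and we verify its stability condition only in the Gaussian and binary cases. We report no experiments.

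# Supplementary Material

Sections A–D prove the theorems. Section E contains two technical lemmas, and Section F recalls facts about MMSE denoisers. We write $r=y-A(\theta)\hat x$. Constants $C$ may change from line to line and do not depend on $N$.

## A Proof of Theorem 1

Reverse $\Gamma$, so that $\oint_\Gamma W_N\cdot d\theta\le-4\omega$ for some $\omega>0$ and all large $N$. For the remaining $N$, set $\delta_N=1$. Subdivide $\Gamma$ into segments with endpoints $\vartheta_0,\dots,\vartheta_L=\vartheta_0$. Then
$$\Phi_N(\vartheta_{i-1},\vartheta_i)-\Phi_N(\vartheta_{i-1},\vartheta_{i-1})=\int_{[\vartheta_{i-1},\vartheta_i]}\nabla_2\Phi_N(\vartheta_{i-1},\theta)\cdot d\theta .$$
By Lemmas 1 and 2, $\Phi_N$ and $\nabla_2\Phi_N$ are equicontinuous on $\overline U\times\overline U$. A fine subdivision, independent of $N$, therefore gives
$$\sum_{i=1}^L\big[\Phi_N(\vartheta_{i-1},\vartheta_i)-\Phi_N(\vartheta_i,\vartheta_i)\big]\le-3\omega.\tag{6}$$
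Put $\tau=\omega/L$. Choose $\delta$ so that the closed balls $\mathcal B_j$ of radius $\delta$ about $\vartheta_j$ lie in $U$, and each $\Phi_N(\cdot,\vartheta_i)$ oscillates by at most $\tau/2$ on each $\mathcal B_j$.

Now fix $K$ and $R$, and let $R_i=\inf_{\mathcal B_i}R$. The existence of $K(0)$ implies $R_i>-\infty$. If some $R_i=+\infty$, then $K$ takes no value in $\mathcal B_i$. Both claims then hold with $\theta^*=\vartheta_i$ and any $\theta^0\in U\setminus\mathcal B_i$.

Otherwise $\sum_i(R_{i-1}-R_i)=0$. Adding this to (6) gives an index $i$ with
$$\Phi_N(\vartheta_{i-1},\vartheta_i)+R_{i-1}\le\Phi_N(\vartheta_i,\vartheta_i)+R_i-3\tau .$$
Set $\theta^*=\vartheta_i$ and choose $\theta^0\in\mathcal B_{i-1}$ with $R(\theta^0)\le R_{i-1}+\tau$. Then
$$\Phi_N(\theta^0,\theta^*)+R(\theta^0)\le\Phi_N(\theta,\theta^*)+R(\theta)-\tau\qquad\text{for all }\theta\in\mathcal B_i.$$
By Lemma 1 or Lemma 2(c), $F(\cdot,y)-\Phi_N(\cdot,\theta^*)$ oscillates by at most $\tau/2$ on $U$ with probability at least $1-\delta_N$. Here $\delta_N\to0$ does not depend on $K$, because there are only $L$ candidates for $\theta^*$. On this event,
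$$f(x,\theta)\ge f(\hat x(\theta^0,y),\theta^0)+\tau/2\qquad\text{for all }x\text{ and all }\theta\in\mathcal B_i.$$
This proves (b).

An admissible update minimizes, over its block, the objective obtained by replacing $g$ with a quadratic upper bound that is tight at the current point. Hence $f$ never increases, which proves (a). ∎

## B Proof of Theorem 2

By Lemma 2, $b_N$ is Lipschitz uniformly in $N$. Take $\eta$ so small that $\eta b_N$ is $\frac12$-Lipschitz. Then $K_N$ is well defined. Work on the event that $\|v\|_N+\|e\|_N\le C$ and that $\Delta_N$ from Lemma 2 is below a small constant. Its probability tends to one. The constants in the displays of this section do not depend on $\eta$.

The updates are $x^{k+1}=T_{\theta^k}(x^k)$ and
$$(\mathrm{id}+\eta b_N)(\theta^{k+1})-(\mathrm{id}+\eta b_N)(\theta^k)=-\eta u_k,\qquad u_k=\nabla_\theta g(x^{k+1},\theta^k)+b_N(\theta^k).$$
Hence $\|\theta^{k+1}-\theta^k\|\le2\eta\|u_k\|$ and $\|\theta^{k+1}-\theta^k+\eta u_k\|\le C\eta^2\|u_k\|$.

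Let $a_k=\|\theta^k-\theta^*\|$ and $d_k=\|x^k-\hat x(\theta^k,y)\|_N$. Suppose that $\theta^k\in V$ and $d_k\le1$. Lemma 2 gives
$$u_k=\nabla_1\Phi_N(\theta^k,\theta^*)-\nabla_1\Phi_N(\theta^k,\theta^k)+\xi_k=\bar B(\theta^k-\theta^*)+\xi_k .$$
Here $\|\xi_k\|\le\Delta_N+Cd_k$, and $\bar B$ is the average of $B_N(\theta^k,\cdot)$ over $[\theta^*,\theta^k]$. Stability implies $\|I-\eta\bar B\|\le1-c\eta+C\eta^2$. For small $\eta$ we obtain
$$a_{k+1}\le(1-c\eta/2)a_k+C\eta(d_k+\Delta_N).$$
If $\theta^{k+1}\in V$, the contraction property and Lemma 2(a) also give
$$d_{k+1}\le qd_k+C\eta(a_k+d_k+\Delta_N).$$
For small $\eta$, the first right-hand side plus $\sqrt\eta$ times the second is at most
$$(1-c\eta/4)(a_k+\sqrt\eta\,d_k)+2C\eta\Delta_N.$$
Since $d_0=0$, induction yields
$$a_k+\sqrt\eta\,d_k\le(1-c\eta/4)^ka_0+8C\Delta_N/c.$$
The hypotheses of the induction persist. Indeed, $a_0$ is at most half the radius of $V$ and $\Delta_N$ is small, so the bound on $a_{k+1}$ gives $\theta^{k+1}\in V$. The second inequality then gives $d_{k+1}\le q+C\eta\le1$. The first claim follows from $\|x^k-\hat x(\theta^*,y)\|_N\le d_k+Ca_k$ and Lemma 2(c).

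This argument works for any uniformly Lipschitz extension of $b_N$. It also works for a denoiser within uniform distance $\varepsilon$ of $K_N$, after adding $2\varepsilon/\eta$ to $\Delta_N$.

Suppose now that $W_N$ is conservative near $V$. By (3), so is $b_N$. Normalize its potential to vanish at the center of $V$. Using a fixed cutoff, extend it to a function $R_N$ that equals $\|\theta\|^2$ far from $V$ and has uniformly bounded Hessian. Use $\nabla R_N$ as the extension of $b_N$.

Take the operator prior proportional to $e^{-N\eta R_N}$ and the noise variance $1/N$. The negative log-posterior $H$ given $z$ is $N/2$-strongly convex, with minimizer $K_N(z)$. Integration by parts under the posterior gives
$$p=\mathbb E[(\theta-K_N(z))\cdot\nabla H(\theta)]\ge\tfrac N2\,\mathbb E\|\theta-K_N(z)\|^2 .$$
The MMSE denoiser is thus within $\sqrt{2p/N}$ of $K_N$, which proves the last claim. ∎

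## C Proof of Theorem 3 and Corollary 1

To compute $W$ we take $N=1$. Subscripts on vectors now denote coordinates.

### C.1 Gaussian priors

Put $\lambda=\sigma^2/\gamma$ and $\Sigma_\theta=A(\theta)\Sigma_vA(\theta)^{\mathsf T}+\lambda I$. Up to constants, $h(x)=\frac\lambda2(x-\mu)^{\mathsf T}\Sigma_v^{-1}(x-\mu)$ and $F=\frac\lambda2(y-A\mu)^{\mathsf T}\Sigma_\theta^{-1}(y-A\mu)$. With $\mathcal N_\theta=\mathcal N(A(\theta)\mu,\Sigma_\theta)$, taking expectations gives
$$\Phi(\theta,\theta')=\lambda\,\mathrm{KL}(\mathcal N_{\theta'}\,\|\,\mathcal N_\theta)-\tfrac\lambda2\big[\log\det\Sigma_\theta+(\lambda-s^2)\operatorname{tr}\Sigma_\theta^{-1}\big]+\tfrac\lambda2\log\det\Sigma_{\theta'}+\text{const}.$$
Thus $W=\frac\lambda2\nabla\log\det\Sigma_\theta$. Also, $B(\theta,\theta)$ is $\lambda$ times the Fisher information of $\mathcal N_\theta$, which is positive definite under the injectivity condition. Since $D$ is a strict contraction, (a) follows by continuity.

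### C.2 Expansion at the zero operator

Let $a$ be the maximizer of $\pi_\sigma$. Assumption 2 and (F2) give $h(x)\ge h(a)+c_0\|x-a\|^2$ for all $x$ and some $c_0>0$. By (F1), $h$ is analytic near $a$. Its convex conjugate $\phi$ is therefore analytic near $0$, with $\nabla\phi(0)=a$ and $\nabla^2\phi(0)\succ0$. Let $\phi_j$ be its homogeneous Taylor term of degree $j$.

If $\phi$ is quadratic near $0$, then $D$ is affine on an open set, and hence everywhere. Then $\pi_\sigma$ is Gaussian, and so is $\pi$. For non-Gaussian $\pi$, there is thus a least $k\ge3$ with $\phi_k\ne0$.

For $G\succeq0$, a minimizer of $h(x)+\frac12x^{\mathsf T}Gx-u\cdot x$ satisfies $c_0\|x-a\|\le\|u-Ga\|$. For small $(G,u)$ it is therefore the analytic solution $X(G,u)$ of
$$X=\nabla\phi(u-GX).\tag{7}$$
The matrix $J=\partial X/\partial u$ is symmetric, and $dX=J(du-dG\,X)$. We evaluate $X$ and $J$ at
$$G=A^{\mathsf T}A,\qquad u=Gv+\zeta,\qquad \zeta=A^{\mathsf T}e\sim\mathcal N(0,s^2G).$$

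By Lemma 1, $W(A)=\mathbb E[rv^{\mathsf T}]$. Extend $X$ from a neighborhood of the origin to a smooth compactly supported map. The probability that $(G,u)$ leaves this neighborhood is $O(\|A\|^j)$ for every $j$. Up to errors of this size, $W$ equals the smooth field
$$A\,\mathbb E[(v-X)v^{\mathsf T}],\tag{8}$$
and local identities for $X$ can be used under the expectation. Identities in Sections C.3–C.5 are understood as identities of formal Taylor series.

Call $s$ *exceptional* if every homogeneous Taylor term of (8) is conservative. If $s$ is not exceptional, let $j$ be the lowest degree of a non-conservative term. That polynomial field has nonzero circulation around some triangle $\Gamma$ in any given ball $\mathcal U$. The circulation of $W$ around $t\Gamma$ is then $t^{j+1}(c'+o(1))$ with $c'\neq0$. To prove (b), it remains to bound the exceptional set.

### C.3 Two identities in a plane

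Choose a rank-two matrix $\Pi\in\mathbb R^{2\times n}$ with $\phi_k\circ\Pi^{\mathsf T}\ne0$, and with $\Pi\mu\ne0$ if $\mu\ne0$. Restrict to operators whose first two rows are $A'\Pi$, with $A'\in\mathbb R^{2\times2}$, and whose other rows vanish. By (7), the restricted field has the form (8), with $v$, $X$ and $\phi$ replaced by $\Pi v$, $\Pi X$ and $\phi\circ\Pi^{\mathsf T}$. Restriction preserves conservativeness.

We may therefore assume $m=n=2$. After multiplying $\Pi$ by an invertible matrix, we may also assume
$$\nabla^2\phi(0)=I,\qquad\mu=(\mu_1,0).$$
These choices do not depend on $s$. Write $x\wedge x'=x_1x_2'-x_2x_1'$, and let $\ell_1,\ell_2$ be the standard basis.

**Claim.** *If $s$ is exceptional, then for all $\ell\in\mathbb R^2$,*
$$S:=\mathbb E[X\wedge v]=0,\qquad \Omega_\ell:=\mathbb E[(\ell\cdot v)\,J\ell\wedge(v-X)]=0.\tag{9}$$

*Proof.* We have $W(OA)=OW(A)$ for orthogonal $O$. The degree-$j$ term $W^{(j)}$ has potential $\langle W^{(j)}(A),A\rangle/(j+1)$, which is thus invariant under $A\mapsto OA$. Differentiating in $O$ shows that $W(A)A^{\mathsf T}$ is symmetric. By (8), this says that $(\det A)S=0$.

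Next, differentiate $r=A(v-X)+e$ in the direction $E=\ell_i\ell^{\mathsf T}$, holding $v$ and $e$ fixed. Since $\partial_EX=J(E^{\mathsf T}r+A^{\mathsf T}E(v-X))$, we get
$$\partial_Er=(\ell\cdot(v-X))(I-AJA^{\mathsf T})\ell_i-r_i\,AJ\ell .$$
Symmetry of the Jacobian of $W$ in the directions $\ell_1\ell^{\mathsf T}$ and $\ell_2\ell^{\mathsf T}$ now gives
$$\mathbb E[(\ell\cdot v)\,AJ\ell\wedge r]=0.$$
The vector $AJ\ell=\nabla_e(\ell\cdot X)$ is a gradient in $e$. Gaussian integration by parts therefore gives $\mathbb E[AJ\ell\wedge e\mid v]=0$. What remains is $(\det A)\Omega_\ell=0$. Formal power series have no zero divisors, so (9) follows. ∎

We will use two facts about a polynomial $Q$ in two variables.

- **(i)** If $Q$ is homogeneous of even degree and $\mathbb EQ(\zeta)=0$ for all $A$, then $Q=0$. This follows by taking $A$ of rank one.
- **(ii)** If $\nabla^2Q(u)\ell\wedge\ell=0$ for all $u$ and $\ell$, then $\deg Q\le2$. Indeed, $\partial_{12}Q=0$ and $\partial_{11}Q=\partial_{22}Q$, so all third derivatives vanish.

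### C.4 The first non-quadratic term

Let $s$ be exceptional. At $A=0$, (9) gives
$$a\wedge\mu=0,\qquad\mathbb E[(v-a)v^{\mathsf T}]=cI,\tag{10}$$
where $c=\mathbb Ev_2^2>0$.

The quadratic part of $\phi$ alone would give $J_0=(I+G)^{-1}$ and $v-X_0=J_0(v-a-\zeta)$. Then $\mathbb E[(v-X_0)v^{\mathsf T}]=cJ_0$, so $(X_0,J_0)$ satisfies (9).

Let $\chi=\sum_{j\ge k}\phi_j$ and $u'=u-GX$, and write $O_j$ for terms of degree at least $j$ in $A$. From (7),
$$X-X_0=J_0\nabla\chi(u'),\qquad J-J_0=(I+\nabla^2\phi(u')G)^{-1}\nabla^2\chi(u')J_0 .$$
Also $X=a+\zeta+O_2$ and $u'=\zeta+G(v-a)+O_3$. Therefore
$$X-X_0=\nabla\phi_k(\zeta)+O_k,$$
$$J-J_0=\nabla^2\phi_k(\zeta)+\nabla^2\phi_{k+1}(\zeta)+\nabla^3\phi_k(\zeta)[G(v-a)]+O_k .$$
Substitute these into (9) and use (10). The term of degree $k-1$ in $S$ gives
$$\mathbb E[\nabla\phi_k(\zeta)]\wedge\mu=0.\tag{11}$$
The terms of degrees $k-2$ and $k-1$ in $\Omega_\ell$ give
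$$\mathbb E[\nabla^2\phi_k(\zeta)]\ell\wedge\ell=0\tag{12}$$
and
$$\begin{aligned}0={}&c\,\mathbb E[\nabla^2\phi_{k+1}(\zeta)]\ell\wedge\ell+\mathbb E\big[(\ell\cdot v)\,\nabla^3\phi_k(\zeta)[G(v-a)]\ell\wedge(v-a)\big]\\&-(\ell\cdot\mu)\,\mathbb E\big[\nabla^2\phi_k(\zeta)\ell\wedge\zeta+\ell\wedge\nabla\phi_k(\zeta)\big].\end{aligned}\tag{13}$$

**Case 1: $k$ is even.** Equation (12), with (i) and (ii), forces $\phi_k=0$. So no $s$ is exceptional. If $\pi$ is symmetric about $\mu$, then $\phi(u)-\mu\cdot u$ is even, and this case applies.

**Case 2: $k$ is odd and $\mu\ne0$.** By (10), $a_2=0$. By (11) and (i), $\phi_k=tu_1^k$ for some $t\ne0$. Add the instances $\ell=\ell_1$ and $\ell=\ell_2$ of (13). The terms containing $\phi_{k+1}$ cancel because Hessians are symmetric. Using $\mathbb E[\zeta_1^{k-2}\zeta_2]=(k-2)s^2G_{12}\mathbb E\zeta_1^{k-3}$, we obtain
$$tk(k-1)(k-2)\,\mathbb E[\zeta_1^{k-3}]\Big(G_{11}\mathbb E[v_1(v_1-a_1)v_2]+G_{12}\big(\mathbb E[v_1v_2^2]-s^2\mu_1\big)\Big)=0 .$$
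This holds for all $G\succ0$, and $k-3$ is even. Hence $s^2=\mathbb E[v_1v_2^2]/\mu_1$, and at most one $s$ is exceptional.

### C.5 The remaining case

Let $k$ be odd and $\mu=0$, and suppose that infinitely many $s$ are exceptional. The Taylor coefficients in (9) are polynomials in $s^2$, so they vanish for all $s$.

Take $G=\tau ww^{\mathsf T}$ with $\|w\|=1$. Then $\zeta=zw$ with $z\sim\mathcal N(0,s^2\tau)$. Let $\tilde S(\tau,z)$ and $\tilde\Omega_\ell(\tau,z)$ be the series in (9) with the expectation taken over $v$ only. Their coefficients do not depend on $s$. Averaging over $z$ sends $\tau^iz^{2j}$ to $(2j-1)!!\,s^{2j}\tau^{i+j}$, and these monomials are linearly independent. Thus $\tilde S$ and $\tilde\Omega_\ell$ are *odd in $z$*.

By (10), $\tilde\Omega_\ell(0,z)=c\,\nabla^2\phi(zw)\ell\wedge\ell$. Fact (ii) then shows that $\phi_j=0$ for all even $j\ge4$. Hence
$$\phi(u)=\tfrac12\|u\|^2+\psi(u),\qquad\psi\text{ odd}.$$

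Since $\partial_\tau X=(w\cdot(v-X))Jw$, we have
$$\tilde\Omega_w-\partial_\tau\tilde S=\mathbb E_v\big[Jw\wedge\big((w\cdot X)v-(w\cdot v)X\big)\big]=\mathbb E_v\big[(w^{\mathsf T}Jw)\,X\wedge v\big].$$
The vector $(w^{\mathsf T}Jw)X$ has the form $Y(\tau,z+\tau\,w\cdot v)$ for a deterministic series $Y$. Because $\mathbb Ev=0$ and $\mathbb Evv^{\mathsf T}=cI$, the coefficient of $\tau$ on the right is $c\,\partial_zY(0,z)\wedge w$. This must be odd in $z$. Consequently
$$Y(0,z)\wedge w=\big(1+w^{\mathsf T}\nabla^2\psi(zw)w\big)\big(\nabla\psi(zw)\wedge w\big)$$
is even in $z$. Its odd part therefore vanishes:
$$\big(w^{\mathsf T}\nabla^2\psi(zw)w\big)\big(\nabla\psi(zw)\wedge w\big)=0.\tag{14}$$
The first factor contains the term $k(k-1)\phi_k(w)z^{k-2}$. The second contains $(\nabla\phi_k(w)\wedge w)z^{k-1}$.

Since $\phi_k$ is odd and nonzero, $\phi_k^2$ is not constant on the unit circle. At a point $w$ where its tangential derivative is nonzero, both terms are nonzero. This contradicts (14) and completes the proof of (b).

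### C.6 Analytic continuation

Let $D$ be nonexpansive and $0\prec\gamma G\prec I$. For each $v$, the map
$$z\mapsto\zeta_G(z,v)=\gamma^{-1}\big(z-(I-\gamma G)D(z)\big)-Gv$$
is a bi-Lipschitz diffeomorphism with positive Jacobian determinant. The fixed-point equation says that $\hat x=D(z)$ when $\zeta=\zeta_G(z,v)$. Hence
$$\mathbb E[\hat xv^{\mathsf T}]=\iint D(z)v^{\mathsf T}\,\frac{\exp\big(-\zeta_G^{\mathsf T}G^{-1}\zeta_G/(2s^2)\big)}{\sqrt{\det(2\pi s^2G)}}\,\det(\partial_z\zeta_G)\,dz\,\pi(dv).$$
The integrand is holomorphic in complex symmetric $G$ within a small distance $\varepsilon$ of any such real $G_0$. Since $\|z\|\le C(1+\|\zeta_{G_0}\|+\|v\|)$, it is dominated there by
$$C(1+\|\zeta_{G_0}\|+\|v\|)^2\exp\big(-c'\|\zeta_{G_0}\|^2+C\varepsilon\|v\|^2\big)$$
for some $c'>0$. For small $\varepsilon$ this is integrable by Assumption 1. Thus $W(A)=A\,\mathbb E[(v-\hat x)v^{\mathsf T}]$ is real analytic on $\mathcal A$.

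A component of $\mathcal A$ that contains a ball $\mathcal U$ also contains $t\,\mathcal U$ for $0<t\le1$. By (b), the antisymmetric part of the Jacobian of $W$ is not identically zero on that component. By analyticity, it is nonzero on $(E_1,E_2)$ for almost every $(A,E_1,E_2)$ with $A\in\mathcal A$. Substituting $A=A_0+\sum_\alpha\theta_\alpha E_\alpha$ and applying Fubini's theorem proves (c). ∎

### C.7 Proof of Corollary 1

Let $\mathcal Z$ be the set of $\theta$ with $A(\theta)\in\mathcal A$ and $K(\theta+\eta b(\theta))=\theta$. The derivative of a $C^1$ map vanishes almost everywhere on its zero set. Thus $K'(\theta+\eta b)(I+\eta b')=I$ almost everywhere on $\mathcal Z$, where primes denote Jacobians. At these points $b'$ is symmetric. By (3) and Theorem 3(c), $\mathcal Z$ is a null set.

Let $\theta^*\notin\mathcal Z$, and take a regular ball around it. A fixed point with $\theta$ in this ball satisfies $x=\hat x(\theta,y)$ and $\theta=K(\theta-\eta\nabla_\theta F(\theta,y))$. By Lemma 2(c), the right-hand side converges uniformly in probability to a continuous map that does not fix $\theta^*$. The claim follows. ∎

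## D Proof of Theorem 4

Every $A(\theta)$ preserves constant images, so we may assume $\mu=0$. All derivatives of $D$ are bounded, since they are scaled posterior cumulants of a bounded variable.

Expectations without pixel indices refer to one unblurred pixel $w=v+e$. Put $\rho=\mathbb ED'$. Then $\operatorname{Var}(v\mid w)=s^2D'(w)$ and $M=s^2\rho$.

### D.1 The circulation

Write $A^2=I+Z$ and $Z=\lambda I+Y$, where $Y$ has zero diagonal. Each row of $Y$ sums to $-\lambda$ and has a bounded number of nonzero entries, all $O(\|\theta\|)$. Put $Q=\sum_jY_{ij}^2$.

Symmetric convolutions commute, so $dZ=2A\,dA$. Formula (16) below gives, for any pixel $i$,
$$W_N\cdot d\theta=\frac12\sum_j\Xi_{ij}\,dZ_{ij},\qquad\Xi_{ij}=\mathbb E[(v-\hat x)_iv_j].$$
Let $\tilde w=v+Ae$ and $\xi=v-D(\tilde w)$. The fixed-point equation is $\hat x=D(\tilde w+Z(v-\hat x))$. Expanding it gives
$$v-\hat x=\xi-D'Z\xi+D'ZD'Z\xi-\tfrac12D''(Z\xi)^2+O(\|\theta\|^3),\tag{15}$$
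uniformly over pixels, data and $N$. Here $D'$ and $D''$ are diagonal matrices evaluated at $\tilde w$, and the square is entrywise.

The noise $Ae$ has covariance $s^2(I+Z)$. Let $\mathbb E_0$ denote expectation at $Z=0$. For a function $\Psi$ of boundedly many pixels with bounded derivatives in $\tilde w$, Gaussian differentiation gives
$$\mathbb E\Psi=\mathbb E_0\Psi+\frac{s^2}2\sum_{l,l'}Z_{ll'}\,\mathbb E_0\partial_l\partial_{l'}\Psi+O(\|\theta\|^2).$$
We multiply the four terms of (15) by $v_j$ and take expectations.

1. The first term contributes zero for $j\ne i$ and a smooth function of $\lambda$ for $j=i$.
2. The second contributes $-Y_{ij}\mathbb E[D_i'\xi_jv_j]$ for $j\ne i$. For $j=i$ it contributes $-\sum_lY_{il}\mathbb E[v_iD_i'\xi_l]$ plus a smooth function of $\lambda$. We expand these by Gaussian differentiation, using $\sum_lY_{il}=-\lambda$.
3. In the third we may replace $\mathbb E$ by $\mathbb E_0$. The pixels are then independent given $\tilde w$, and $\xi$ has conditional mean zero. The contribution is $s^2\sum_lZ_{il}Z_{lj}\mathbb E_0[D_i'D_l'D_j']$.
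4. For the same reason, the fourth contributes $-\frac12\sum_lZ_{il}^2\,\mathbb E_0[D_i''\xi_l^2v_j]$.

The table lists the results up to $O(\|\theta\|^3)$. Each $*$ is a constant depending only on $\pi$ and $s$.

| Term | Contribution to $\Xi_{ij}$, $j\ne i$ | Contribution to $\Xi_{ii}$, up to a polynomial in $\lambda$ |
|---|---|---|
| 2 | $-\rho MY_{ij}+*Y_{ij}^2+\frac M2\big(\mathbb E[vD'']-s^2\mathbb ED'''\big)\lambda Y_{ij}$ | $M\,\mathbb E[vD'']\,Q$ |
| 3 | $\rho^2M(Y^2)_{ij}+2M\,\mathbb E[D'^2]\,\lambda Y_{ij}$ | $M\,\mathbb E[D'^2]\,Q$ |
| 4 | $*Y_{ij}^2$ | $-\frac M2\mathbb E[vD'']\,Q$ |

The forms $\sum_jY_{ij}dY_{ij}$, $\sum_jY_{ij}^2dY_{ij}$ and $\sum_j(Y^2)_{ij}dY_{ij}=d\operatorname{tr}(Y^3)/(3N)$ are exact. So is any polynomial in $\lambda$ times $d\lambda$. For large $N$, their potentials are polynomials in $\theta$ that do not depend on $N$. Finally,
$$\lambda\sum_jY_{ij}\,dY_{ij}=\tfrac12d(\lambda Q)-\tfrac12Q\,d\lambda.$$
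Modulo exact forms, the terms containing $\mathbb E[D'^2]$ cancel, and $2W_N\cdot d\theta$ reduces to
$$\frac M4\big(\mathbb E[vD'']+s^2\mathbb ED'''\big)Q\,d\lambda=\frac\kappa4\,Q\,d\lambda ,$$
where we used $s^2\mathbb ED'''=\mathbb E[eD'']$. Substituting $Q=2\|\theta\|^2+O(\|\theta\|^3)$ and $\lambda=-2\,\mathbf 1\cdot\theta+O(\|\theta\|^2)$ proves (5).

The curl of $\|\theta\|^2\mathbf 1$ in the first two coordinates is $2(\theta_1-\theta_2)$. Every open ball thus contains a triangle $\Gamma$ on which this field has nonzero circulation. If $\kappa\ne0$, the circulation of $W_N$ around $t\Gamma$ is $c't^3+O(t^4)$ with $c'\ne0$, uniformly in large $N$. Hence $tU$ is obstructed for small $t$.

### D.2 Binary pixels

Here $D(w)=\tanh(w/s^2)$. Thus $wD''(w)<0$ for $w\ne0$, and $\kappa<0$.

At $\theta=\theta'=0$ we have $\hat x=D(w)$, $r=w-D(w)$ and $J=\operatorname{diag}D'(w)$. The pixels are independent, $v$, $D$ and $r$ are centered, and $\mathbb E[rv]=M$. Formula (17) therefore gives
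$$B_N(0,0)=\tfrac12\nu_1I+\nu_0\mathbf 1\mathbf 1^{\mathsf T},$$
$$\nu_1=(1-\rho)\mathbb ED^2+\rho M,\qquad\nu_0=\mathbb E[(1-D')D^2+rDD'].$$
The two terms come from the off-diagonal and diagonal entries of the $E_\alpha$, respectively. Comparison with the best linear estimator gives $M\le s^2/(1+s^2)$. Hence $M+\rho\le1$ and $\nu_1>0$.

Tweedie's formula gives $\mathbb E[r\varphi(w)]=s^2\mathbb E\varphi'(w)$. Taking $\varphi=DD'$ and using $s^2D'=1-D^2$, we obtain
$$\nu_0=\mathbb ED^2+\mathbb E[D'(1-4D^2)]=(1-M-\rho)+2\,\mathbb E[D'(1-2D^2)].$$
The density of $t=w/s^2$ is proportional to $e^{-s^2t^2/2}\cosh t$. The last expectation is thus a positive multiple of
$$\int(\operatorname{sech}t\tanh t)'\,e^{-s^2t^2/2}\,dt=s^2\int t\operatorname{sech}t\tanh t\;e^{-s^2t^2/2}\,dt>0 .$$
So $\nu_0>0$ and $B_N(0,0)\succeq\frac12\nu_1I$.

Now let $\varepsilon=\|\theta\|+\|\theta'\|$ be small. Let $w=v+e$, and let $z=\hat x+A^{\mathsf T}r$ be the input of the denoiser at the fixed point. Then
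$$\|z-w\|_N\le C\varepsilon(1+\|e\|_N),\qquad\|J-\operatorname{diag}D'(z)\|\le C\varepsilon .$$
In (17), $J$ acts only on the vectors $A^{\mathsf T}E_\beta v$, whose entries are bounded. Since $D$ and $D'$ are Lipschitz, the Cauchy–Schwarz inequality gives $\|B_N(\theta,\theta')-B_N(0,0)\|\le C\varepsilon$. This proves stability near $0$. ∎

## E Useful Technical Lemmas

We use two results on averages of i.i.d. functions indexed by a compact subset of a Euclidean space [18, Examples 19.7 and 19.8]. If the functions are continuous in the index and have an integrable envelope, the averages converge uniformly to their means. If they are square-integrable and Lipschitz in the index, with a square-integrable Lipschitz constant, the uniform error is $O_P(N^{-1/2})$.

**Lemma 1.** *In Model I, $\Phi_N$ and $\nabla_2\Phi_N$ are continuous, and*
$$\partial_{\theta'_\alpha}\Phi_N(\theta,\theta')=\mathbb E\langle r,E_\alpha v\rangle_N.\tag{16}$$
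*Moreover, $F(\cdot,y)\to\Phi(\cdot,\theta^*)$ in probability, uniformly on compact sets.*

*Proof.* Let $N=1$ and let $\theta$ range over a compact set. By (F2), $|F|\le C(1+\|y\|^2)$ and $\|\hat x\|\le C(1+\|y\|)$. So $F$ is locally Lipschitz, and $\nabla_yF=r$ wherever this gradient exists. Differentiating the Gaussian density gives $\partial_{\theta'_\alpha}\Phi=s^{-2}\mathbb E[F\,e^{\mathsf T}E_\alpha v]$, which is continuous. Integration by parts gives (16). For general $N$, $F$ is an average of i.i.d. copies, and the first result above applies. ∎

**Lemma 2.** *In either model, let $V$ be regular and let $\theta,\theta'\in V$.*

*(a) The minimizer $\hat x$ is the unique fixed point of $T_\theta$. It satisfies $\|\hat x\|_N+\|\partial_{\theta_\alpha}\hat x\|_N\le C(1+\|y\|_N)$, and $\nabla_\theta F=\nabla_\theta g(\hat x,\theta)$.*

*(b) The function $\Phi_N$ is $C^2$, with first and second derivatives bounded uniformly in $N$. Formula (16) holds, and*
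$$(B_N)_{\alpha\beta}=\mathbb E\big[\langle(I-AJA^{\mathsf T})E_\beta v,E_\alpha\hat x\rangle_N+\langle r,E_\alpha JA^{\mathsf T}E_\beta v\rangle_N\big].\tag{17}$$
*Here $A=A(\theta)$, $z=\hat x+\gamma A^{\mathsf T}r$ and $J=\gamma\big(I-D'(z)(I-\gamma A^{\mathsf T}A)\big)^{-1}D'(z)$.*

*(c) We have*
$$\Delta_N:=\sup_{\theta,\theta'\in V}\big\|\nabla_\theta F(\theta,A(\theta')v+e)-\nabla_1\Phi_N(\theta,\theta')\big\|=O_P(\epsilon_N).$$

*Proof.* By (F3), $\hat x$ is a fixed point of the $q$-contraction $T_\theta$. It is therefore unique, and $\|\hat x\|_N\le\|T_\theta(0)\|_N/(1-q)$. The implicit function theorem gives
$$d\hat x=J\big(dA^{\mathsf T}r+A^{\mathsf T}(dy-dA\,\hat x)\big),\qquad\|J\|\le\frac{\gamma\Lambda}{1-q}.$$
The envelope theorem gives $dF=\langle r,dy-dA\,\hat x\rangle_N$. Differentiating once more and applying dominated convergence proves (a) and (b).

These bounds also show that $\nabla_\theta F(\theta,A(\theta')v+e)$ is Lipschitz in $(\theta,\theta')$, with constant $C(1+\|v\|_N^2+\|e\|_N^2)$. In Model I, the same bound holds for each summand, so (c) follows from the second result above.

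In Model II, replace $\hat x$ by $T_\theta^l(0)$, where $l=O(\log N)$ and $q^l\le1/N$. This changes $\nabla_\theta F$ by at most $C(1+\|e\|_N)/N$. Each component becomes an average of $N$ terms. The $i$th term is bounded by $C(1+|e_i|)$ and depends only on $(v,e)$ within distance $Cl$ of pixel $i$.

Greedy coloring splits these terms into $O(l^2)$ classes, each consisting of independent variables. Hölder's inequality for moment generating functions then shows that the centered average is sub-Gaussian with variance proxy $Cl^2/N$. A union bound over a $1/N$-net of $V\times V$, followed by the Lipschitz bound, gives $\Delta_N=O_P(l\sqrt{\log N/N})$. ∎

## F Background Material

We recall the proximal description of MMSE denoisers from [9, 10]. The function $H(z)=\frac12\|z\|^2+\sigma^2\log\pi_\sigma(z)$ is real analytic. Its gradient is $D$. Its Hessian is the posterior covariance divided by $\sigma^2$, which is positive definite under Assumption 1. Equation (1) says that $\gamma h=H^*-\frac12\|\cdot\|^2$, where $H^*$ is the convex conjugate. This has three consequences.

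**(F1)** The function $h$ is lower semicontinuous, and $D=\operatorname{prox}_{\gamma h}$. These two statements hold for every prior. Under Assumption 1, $h$ is also analytic on the open range of $D$, where $\gamma\nabla h=D^{-1}-\mathrm{id}$.

**(F2)** Taking $z=x$ in (1) gives $\gamma h\ge-\sigma^2\log\pi_\sigma$, with equality at critical points of $\pi_\sigma$. Assumption 1 implies $\pi_\sigma(x)\le Ce^{-c\|x\|^2}$, so $h$ grows at least quadratically.

**(F3)** A minimizer in (2) satisfies $\hat x+\gamma A^{\mathsf T}r\in\partial H^*(\hat x)$ in each part. It is therefore a fixed point of $T_\theta$.
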